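# The price of missing at random: sharp bounds on the double sampling needed to replace it

Claude

*Autonomous unpublished manuscript*

**Summary.** An investigator with incomplete records can assume that the data are missing at random (MAR), or can drop that assumption and recover the missing values on a random subsample. We ask how many records must be recovered before the second analysis is as precise as the first. For dropout, we give an explicit double sampling design whose efficiency bound equals the MAR bound for every smooth estimand at once. It is the unique cheapest design that is never less precise. Its expected size is at most $3-2\sqrt2\approx17.2\%$ of the cohort for one missing outcome, at most $1-(K+1)\tan\{\pi/(4K+4)\}$ for $K$ visits, and always below $1-\pi/4\approx21.5\%$. For arbitrary coarsening, recovering a fraction $b\le1/2$ of the incomplete records gives efficiency at least $4b(1-b)$, even relative to an analyst who knows the missingness mechanism. Half of the incomplete records therefore always suffice, and in the worst case half are needed exactly when the missingness patterns are not nested. All of these constants are sharp, including against sequential, outcome-adaptive follow-up.

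**Key words:** Coarsened data; Double sampling; Missing at random; Semiparametric efficiency; Study design.

## 1. Introduction

The missing at random (MAR) assumption identifies the complete data distribution, and it also lets complete records stand in for incomplete ones, which gives precision. Double sampling, in which missing values are recovered on a subsample, is another route to identification (Hansen and Hurwitz, 1946; Frangakis and Rubin, 2001). Levis et al. (2022) developed it for electronic health records (EHR) and for arbitrary coarsening, and derived efficient estimators with and without MAR. In their simulations, dropping MAR doubled the variance. This led them to consider estimators that use the data to decide whether to assume it.

The lost precision can also be bought back with more follow-up, and the investigator needs to know the cost when planning the study. Existing design theory minimizes the variance for a given estimand and budget (Neyman, 1938; An et al., 2014; Gilbert et al., 2014), and Armstrong (2022) shows that adaptive sampling cannot improve on the optimized bound. Recent work on double sampling extends the range of estimands and estimators (Sun et al., 2023; Landsiedel et al., 2026). Bolouri (2026) computes a different cost, that of discarding partial records while retaining MAR. To our knowledge, no earlier work bounds the follow-up needed to replace MAR. One might expect that no useful bound exists, since the answer depends on the estimand, the outcome distribution and the missingness mechanism.

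In this paper we find the sharp bounds. Under dropout, we show that MAR is exactly equivalent, in first-order precision, to one explicit design, and we determine the largest possible cost of that design. We then treat smaller budgets and arbitrary coarsening, and find the worst-case cost for every family of missingness patterns. We start from two known variance formulas, those of Robins et al. (1994) and Levis et al. (2022). Proofs not given in the text are in Appendices A and B.

## 2. The price of an assumption

### 2.1 Context and notation

We use the framework of Levis et al. (2022). The *complete data* are $X$, and the *initial record* is $W=(C,\sigma_C(X))$, where $C$ is a coarsening variable and $\sigma_\infty(X)=X$. Let $R=\mathbb 1(C=\infty)$ indicate a complete record, and let $q=P(R=0)$. The *mechanism* is the law of $C$ given $X$.

A *design* is a function $\eta(W)\le1$ that is bounded away from zero. An incomplete record is followed up ($S=1$) with probability $\eta(W)$, independently of everything else, and follow-up reveals $X$. We set $S=0$ when $R=1$. The final data are $O=(W,S,SX)$. The *cost* of a design is the expected fraction of the cohort that is followed up,
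$$c(\eta)=E\{(1-R)\eta(W)\}.$$

Let $\phi(X)$ be the complete data influence function of the estimand. Throughout, $\phi$ ranges over mean-zero, square-integrable functions, and
$$\nu=E(\phi\mid W),\qquad v=\operatorname{Var}(\phi\mid W).$$

### 2.2 Two efficiency bounds

With no assumption on the mechanism, the efficiency bound under double sampling is (Levis et al., 2022, Proposition A.3)
$$V(\phi;\eta)=E\phi^2+E\{(1/\eta-1)v\}.\tag{1}$$
With no follow-up but a known mechanism, the bound is
$$V^*(\phi)=\inf\left[E\psi(W)^2:\ E\{\psi(W)\mid X\}=\phi\right].\tag{2}$$
If MAR holds, (2) is also the bound for an analyst who assumes only MAR (Robins et al., 1994; Tsiatis, 2006). Any other correct assumption on the mechanism, such as a parametric selection model or no self-censoring (Malinsky et al., 2022), gives a bound of at least $V^*$.

For $0<e\le1$, define
$$\mathcal B_e(P,\phi)=\inf\{c(\eta):V(\phi;\eta)\le V^*(\phi)/e\}.$$
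This is the cost of reaching relative efficiency $e$ without the assumption. We call $\mathcal B=\mathcal B_1$ the *price* of the assumption.

Our designs do not depend on $\phi$. Their guarantees therefore carry over to any semiparametric model for the complete data that the two analyses share (Appendix A.1).

### 2.3 A single missing outcome

Let $X=(L,A,Y)$ consist of confounders, a binary treatment and an outcome, with only $Y$ subject to missingness. Suppose MAR holds, and write $\gamma=P(R=1\mid L,A)$ and $\pi_a=P(A=a\mid L)$. Let $\mu_a(L)$ and $\sigma^2(L,A)$ be the conditional mean and variance of $Y$. For the average treatment effect (ATE),
$$V^*=\operatorname{Var}(\mu_1-\mu_0)+E\left[\frac{\sigma^2}{\pi_A^2}\,\frac1\gamma\right],\qquad V=\operatorname{Var}(\mu_1-\mu_0)+E\left[\frac{\sigma^2}{\pi_A^2}\left\{\gamma+\frac{1-\gamma}{\eta}\right\}\right].$$
These agree when $\eta=\gamma/(1+\gamma)$, that is, when the odds of follow-up equal the probability of response. The cost is
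$$E\left\{\frac{\gamma(1-\gamma)}{1+\gamma}\right\}\le3-2\sqrt2,$$
with equality when $\gamma\equiv\sqrt2-1$. The rest of the paper determines how far this calculation extends.

## 3. Double sampling in place of MAR under dropout

### 3.1 Notation and assumptions

Let $X=(X_0,\dots,X_K)$ collect the data from baseline and $K$ visits, and let $\bar X_k=(X_0,\dots,X_k)$. The event $C=k$ means that visit $k$ is the first one missed, so that $\bar X_{k-1}$ is observed. Put
$$p_k=P(C=k\mid X),\qquad G_k=P(C>k\mid X)=1-\sum_{j\le k}p_j,\qquad G_0=1.$$
We write $\eta_k(\bar X_{k-1})$ for the value of a design on $\{C=k\}$.

**Assumption 1 (Monotone MAR).** Each $p_k$ is a function of $\bar X_{k-1}$, and $G_K\ge\epsilon$ for some $\epsilon>0$.

**Assumption 2 (Every visit carries new information).** For $k=1,\dots,K$, some bounded function $\xi_k(\bar X_k)$ has conditional mean zero and conditional variance one given $\bar X_{k-1}$.

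Assumption 2 is used only for lower bounds. It holds if each visit includes a measurement with a continuous conditional distribution: take the sign of its deviation from the conditional median.

Let $D_0=E(\phi\mid X_0)$ and $D_k=E(\phi\mid\bar X_k)-E(\phi\mid\bar X_{k-1})$. Under Assumption 1,
$$V^*(\phi)=\sum_{k=0}^KE\left(\frac{D_k^2}{G_k}\right),\qquad V(\phi;\eta)=\sum_{k=0}^KE\left[D_k^2\Big\{1+\sum_{j=1}^kp_j\Big(\frac1{\eta_j}-1\Big)\Big\}\right].\tag{3}$$
The first formula is classical (Tsiatis, 2006). Both are proved in Appendix B.1.

### 3.2 An equivalent design

Define the design $\eta^\circ$ by
$$\frac{\eta_k^\circ}{1-\eta^\circ_k}=G_{k-1}G_k.\tag{4}$$
The odds of following up a dropout are thus the product of the retention probabilities just before and just after the missed visit.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(i) $V(\phi;\eta^\circ)=V^*(\phi)$ for every $\phi$.*

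*(ii) If Assumption 2 also holds, there is a bounded $\phi$ for which every other design with $V(\phi;\eta)\le V^*(\phi)$ costs strictly more than $\eta^\circ$. Hence $\max_\phi\mathcal B(P,\phi)=c(\eta^\circ)$.*

*Proof.* Since $p_j=G_{j-1}-G_j$, we have
$$p_j(1/\eta_j^\circ-1)=1/G_j-1/G_{j-1}.$$
The expression in braces in (3) therefore telescopes to $1/G_k$, which proves (i).

For (ii), note that $\eta_1^\circ\ge\dots\ge\eta_K^\circ$. Lemma B.1 then gives a bounded $\phi$ with $v=(\eta^\circ)^2$ on incomplete records, and Lemma A.1(i) gives the claim. ∎

Designs that agree almost surely on incomplete records are regarded as the same. By polarization, part (i) also equates the covariance bounds for vector estimands. Part (ii) holds at each individual law, and it allows the competing design to be tailored to the estimand.

### 3.3 The cost of the design

Let
$$\alpha(q)=\arctan\frac q{2-q},\qquad b_K(q)=q-K\tan\frac{\alpha(q)}K.$$

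**Theorem 2.** *Under Assumption 1,*
$$c(\eta^\circ)\ \le\ b_K(q)\ \le\ 1-(K+1)\tan\frac{\pi}{4(K+1)}\ <\ 1-\frac\pi4 .$$
*For every $K$ and $q\in(0,1)$, some law and estimand have $\mathcal B(P,\phi)=b_K(q)$. The second inequality is an equality at $q=1-\tan\{\pi/(4K+4)\}$, and its right side tends to $1-\pi/4$ as $K\to\infty$.*

*Proof.* Put $\theta_k=\arctan G_k$ and $Q=1-G_K$, so that $\theta_0-\theta_K=\alpha(Q)$. The subtraction formula for the tangent gives
$$p_k\eta_k^\circ=p_k-\frac{G_{k-1}-G_k}{1+G_{k-1}G_k}=p_k-\tan(\theta_{k-1}-\theta_k).$$
Summing over $k$ and using convexity of the tangent,
$$\sum_kp_k\eta_k^\circ\le Q-K\tan\{\alpha(Q)/K\}=b_K(Q).$$
The derivative $\alpha'(q)=1/\{1+(1-q)^2\}$ increases on $[0,1]$. Hence $\alpha$ is convex and $b_K$ is concave. Since $EQ=q$, Jensen's inequality gives $c(\eta^\circ)\le b_K(q)$.

Next, with $\theta=\arctan(1-q)$,
$$b_K(q)=1-\tan\theta-K\tan\{(\pi/4-\theta)/K\}.$$
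The $K+1$ angles here sum to $\pi/4$, so convexity gives the second inequality, with equality when the angles are equal. The third inequality and the limit follow from $\tan x>x$ and $\tan x\sim x$.

For sharpness, let the $X_k$ be independent random signs and take the constants $G_k=\tan\{\pi/4-k\alpha(q)/K\}$. Then $c(\eta^\circ)=b_K(q)$, and Theorem 1(ii) applies. ∎

### 3.4 Smaller budgets

Fix $e\in(0,1]$, and put
$$s=\sqrt{1-e},\qquad g=\frac1{1+s},\qquad w(u)=\frac1{e\min(u,g)^2}.$$
Define a design by
$$\frac1{\eta^{(e)}_k}-1=\frac1{p_k}\int_{G_k}^{G_{k-1}}w(u)\,du,$$
with the right side read as $w(G_k)$ when $p_k=0$. For $e=1$ this is (4).

**Theorem 3.** *Under Assumption 1, $V(\phi;\eta^{(e)})\le V^*(\phi)/e$ for every $\phi$, and*
$$c(\eta^{(e)})\le\beta(e):=1-\frac{\sqrt{1-e}}2-\frac{\arcsin\sqrt e}{2\sqrt e}.$$
*The supremum of $\mathcal B_e(P,\phi)$ over all $K$, all laws satisfying Assumption 1, and all $\phi$ equals $\beta(e)$.*

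### 3.5 The design in practice

We make four observations. First, the cost guarantee does not require MAR. Compute the retention probabilities from the observable hazards,
$$G_k=\prod_{j\le k}P(C>j\mid C\ge j,\bar X_{j-1}),$$
and suppose that $G_K\ge\epsilon$. Now generate data by using these hazards and drawing each $X_k$ from its law given $\bar X_{k-1}$ and $C>k$, whether or not dropout has occurred. This gives a MAR law with the same distribution of $W$ (cf. Molenberghs et al., 2008). Both $q$ and the cost depend only on that distribution, so the cost bounds in Theorems 2 and 3 still hold.

Second, the design can be estimated from initial records alone, and no convergence rate is needed. Let $\chi$ be the estimand, $f=\chi+\phi$ and $m=E(f\mid W)$. Estimate $\eta$ on a pilot subset of $o(n)$ initial records, set these aside, and sample the remaining records with probabilities $\hat\eta$. Let $\hat\chi$ be the average of
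$$\hat m+(R+S/\hat\eta)(\hat f-\hat m),$$
where $\hat f$ and $\hat m$ are cross-fitted over a fixed number of equal folds (Chernozhukov et al., 2018).

**Proposition 1.** *Suppose that $\hat\eta$ is bounded below by a positive constant, and that $\hat\eta$, $\hat f$ and $\hat m$ are $L_2(P)$-consistent for $\eta$, $f$ and $m$. Suppose also that $\int\hat f\,dP-\chi=o_P(n^{-1/2})$ in each fold. Then, whatever the mechanism,*
$$\sqrt n(\hat\chi-\chi)\overset d\to N\{0,V(\phi;\eta)\},$$
*and the fraction followed up converges in probability to $c(\eta)$.*

The condition on $\int\hat f\,dP$ is the usual bias condition for a complete data one-step estimator. With $\eta=\eta^\circ$, the estimator is valid when MAR fails. When MAR holds, it is as precise as the efficient MAR analysis of the initial records.

Third, adaptive follow-up does not lower the constants. Every lower bound in this paper comes from Lemma A.1. Part (ii) of that lemma extends the bounds to arbitrary estimators and to schemes that choose each record after seeing all earlier results.

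Fourth, the rule has a continuous-time form. Let a failure time $T$ and an independent censoring time have continuous survival functions $\bar F$ and $G$, both positive at $t$. Consider the estimand $\bar F(t)$, and trace a subject censored at $u<\min(T,t)$ with odds $G(u)^2$. Formula (1) and integration by parts give
$$V=\bar F(t)\{1-\bar F(t)\}+\bar F(t)^2\int_0^t\Big\{\frac1{\bar F(t)}-\frac1{\bar F(u)}\Big\}\,d\frac1{G(u)}=\bar F(t)^2\int_0^t\frac1{G}\,d\frac1{\bar F}.$$
This is the asymptotic variance of the Kaplan–Meier estimator (Breslow and Crowley, 1974). The cost is at most $\int_0^1x^2/(1+x^2)\,dx=1-\pi/4$.

## 4. Numerical illustration

Table 1 evaluates the bounds. Its last column anticipates Section 5. All numbers in this section are computed from the formulas, without simulation.

**Table 1.** Worst-case follow-up needed to replace MAR, as a percentage of the cohort.

| Target efficiency | Incomplete fraction $q$ | $K=1$ | $K=2$ | Any $K$ | Non-nested patterns |
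|---|---|---|---|---|---|
| 100% | 0.1 | 4.7 | 4.7 | 4.7 | 5.0 |
| 100% | 0.3 | 12.4 | 12.5 | 12.5 | 15.0 |
| 100% | 0.5 | 16.7 | 17.5 | 17.8 | 25.0 |
| 100% | 0.8 | 13.3 | 19.4 | 21.2 | 40.0 |
| 100% | any | 17.2 | 19.6 | 21.5 | 50.0 |
| 90% | any | | | 18.4 | 34.2 |
| 50% | any | | | 9.1 | 14.6 |

In the simulation model of Levis et al. (2022), about 80% of outcomes are missing, and the four response probabilities lie between 0.154 and 0.215. Design (4) follows up between 11.3% and 13.9% of the cohort, depending on the stratum. Their own design follows up about 9%.

Their bariatric surgery application imposes 26% missingness at random on 13,514 patients. Since $b_1(0.26)=0.1106$, design (4) needs fewer than 1,500 contacts in expectation. This holds whatever the response model, and it matches the MAR analysis of the initial records for every smooth estimand.

## 5. Double sampling for arbitrary coarsening

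### 5.1 A universal bound

We now place no restriction on the coarsening or on the mechanism.

**Theorem 4.** *For any law, any $\phi$ and any constant design $\eta\equiv b\in(0,1/2]$,*
$$V(\phi;b)\le\frac{V^*(\phi)}{4b(1-b)}.$$
*In particular, $\mathcal B(P,\phi)\le q/2$ and $\mathcal B_e(P,\phi)\le q(1-\sqrt{1-e})/2$.*

*Proof.* We may assume that $\phi\ne0$ and $V^*(\phi)<\infty$. Let $\lambda=E\nu^2/E\phi^2$. Any $\psi$ in (2) satisfies $E\phi^2=E(\psi\phi)=E(\psi\nu)$, so the Cauchy–Schwarz inequality gives
$$V^*(\phi)\ge E\phi^2/\lambda.\tag{5}$$
Since $Ev=(1-\lambda)E\phi^2$, formula (1) gives $V(\phi;b)=E\phi^2\{1-\lambda(1-b)\}/b$. Therefore
$$\frac{V(\phi;b)}{V^*(\phi)}\le\frac{\lambda\{1-\lambda(1-b)\}}b\le\frac1{4b(1-b)}.\tag{6}$$
The last step uses $x(1-x)\le1/4$ with $x=\lambda(1-b)$. ∎

Thus no assumption about the mechanism gives more precision than following up a random half of the incomplete records.

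### 5.2 Classification of missingness patterns

Let $X\in\mathbb R^d$, and let $\mathcal P$ be a family of $K\ge1$ proper subsets of $\{1,\dots,d\}$. Each subset lists the coordinates observed in an incomplete record. Let $\mathcal M(\mathcal P,q)$ be the set of MAR laws that use only these patterns and the complete one, have $P(R=0)=q$, and have $P(R=1\mid X)$ bounded away from zero.

**Theorem 5.** *For every $q\in(0,1)$,*
$$\sup_{P\in\mathcal M(\mathcal P,q)}\ \sup_\phi\ \mathcal B(P,\phi)=\begin{cases}b_K(q),&\text{if }\mathcal P\text{ is totally ordered by inclusion},\\ q/2,&\text{otherwise.}\end{cases}$$
*In the first case, every law in $\mathcal M(\mathcal P,q)$ has a design with $V(\cdot\,;\eta)=V^*(\cdot)$. In the second case some law has no such design, and the supremum of $\mathcal B_e$ over $q$, $P$ and $\phi$ is $(1-\sqrt{1-e})/2$.*

Two non-nested patterns are therefore as costly, in the worst case, as any coarsening at all. Only the number of patterns and whether they are nested affect the answer.

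### 5.3 When both analysts follow up

Analysis strategy #3 of Levis et al. (2022) assumes MAR and also uses follow-up data. The same constants bound the *extra* follow-up needed to match it.

Let $\eta_0(W)\in[0,1]$ be the initial follow-up probabilities. Let $V^*(\phi;\eta_0)$ be (2) with the resulting final data in place of $W$. Let $W'$ be the record after this follow-up, with recovered records relabelled as complete, and put $q'=q-c(\eta_0)$.

**Corollary 1.** *There is a design $\eta\ge\eta_0$ with $V(\phi;\eta)\le V^*(\phi;\eta_0)$ for every $\phi$ and $c(\eta)-c(\eta_0)\le q'/2$. If $W'$ satisfies Assumption 1, as it does whenever $W$ does, then $q'/2$ can be replaced by $b_K(q')$.*

The corollary also covers dropout with occasional intermittent missingness. Suppose that MAR holds with complete-case probability bounded away from zero, and that all but a fraction $\delta$ of the records are complete or belong to $K$ nested patterns. Take $\eta_0=1$ on the exceptional records and $\eta_0=0$ elsewhere. Since $V^*(\phi;\eta_0)\le V^*(\phi)$, we obtain $\mathcal B\le\delta+b_K(q-\delta)$.

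### 5.4 Outcomes missing not at random

Let $X=(Z,Y)$ with only $Y$ subject to missingness. Write $\gamma(X)=P(R=1\mid X)\ge\epsilon$ and $\bar\gamma(Z)=P(R=1\mid Z)$. For $\Gamma\ge1$, consider the one-sided version of the sensitivity model of Tan (2006),
$$\gamma(X)\le\gamma_+(Z):=\frac{\Gamma\bar\gamma}{1-\bar\gamma+\Gamma\bar\gamma}.\tag{7}$$
That is, knowing $Y$ multiplies the odds of response by at most $\Gamma$.

**Proposition 2.** *Under (7), the design $\eta=\gamma_+/(1+\gamma_+)$ satisfies $V(\phi;\eta)\le V^*(\phi)$ for every $\phi$, and*
$$c(\eta)\le\frac{\Gamma}{(1+\sqrt{2\Gamma})^2}.$$
*The right side is the supremum of $\mathcal B(P,\phi)$ over this class of laws and all $\phi$.*

The benchmark here is an analyst who knows the nonignorable mechanism exactly. The price is $3-2\sqrt2$ at $\Gamma=1$ and $2/9$ at $\Gamma=2$, and it tends to $1/2$ as $\Gamma\to\infty$.

## 6. Discussion

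The precision supplied by a missingness assumption can always be replaced by a bounded amount of follow-up. Under dropout the replacement is exact, depends only on observable retention probabilities, and costs less than 21.5% of the cohort. An investigator who can afford it need not choose an estimand in advance or test MAR. Assuming MAR *in addition to* the follow-up would still improve precision, and Corollary 1 gives the cost of matching that analysis too.

The results have two limitations. They compare first-order asymptotic variances. They also assume that the selected records are recovered without error, which is more plausible for chart review than for telephone contact, and outcome-dependent refusal is not covered. Finally, we have not found the analogue of Proposition 2 for several visits. Theorem 4 gives the upper bound $q/2$ in that setting, but the dependence on $\Gamma$ remains open.

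## Appendix A. Efficiency bounds and lower bounds on cost

### A.1 Restricted complete data models

We recall the standard argument behind (1) and (2) (Robins et al., 1994). Let $\Phi$ be the set of influence functions of the estimand in a model for the complete data. In the nonparametric model it has one element.

With a known mechanism, a complete data score $h(X)$ induces the score $E(h\mid W)$. Hence $\psi(W)$ is an influence function exactly when $E(\psi\mid X)\in\Phi$, and the bound is $\inf_{\phi\in\Phi}V^*(\phi)$. Under MAR, the scores for the mechanism are functions of $W$ with conditional mean zero given $X$. They are orthogonal to every $E(h\mid W)$, so leaving a MAR mechanism unknown does not change the bound.

With an unrestricted mechanism, every bounded function of $(X,C)$ with conditional mean zero given $X$ is also a score for the law of $(X,C)$. Hence $\psi(O)$ is an influence function exactly when $E(\psi\mid X,C)=\phi(X)$ for some $\phi\in\Phi$. Such a $\psi$ equals $\phi$ on complete records. On incomplete records it has the form $a+S(\phi-a)/\eta$ for some $a=a(W)$. Its second moment is
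$$E\phi^2+E\{(1-R)(1/\eta-1)(\phi-a)^2\},$$
which is minimized at $a=\nu$. The bound is therefore $\inf_{\phi\in\Phi}V(\phi;\eta)$.

Consequently, any equality or inequality between $V(\phi;\eta)$ and $V^*(\phi)/e$ that holds for all $\phi$ also holds between the two semiparametric bounds.

### A.2 Lower bounds for fixed and sequential follow-up

Call $(\phi,\eta)$ a *Neyman pair* if, for some constant $t>0$, $v=t^2\eta^2$ on incomplete records. For such a pair,
$$V(\phi;\eta)=E\nu^2+t^2c(\eta).$$

A *sequential scheme* sees $W_1,\dots,W_n$ and then follows up distinct incomplete records one at a time. Each choice, and the decision to stop, may depend on everything seen so far and on independent randomization. Let $N$ be the number of records followed up.

For bounded $\phi$, put $r=(1-R)(\phi-\nu)/\eta$, and let $M$ bound $|\nu|$ and $|r|$. For $|\theta|<1/M$, define laws of $(X,C)$ by
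$$dP_\theta=(1+\theta\nu)(1+\theta r)\,dP,$$
and let $\chi(\theta)=E_\theta\phi(X)$. These laws need not satisfy MAR.

Part (i) of the next lemma is the optimality of Neyman allocation. Part (ii) is a finite-sample analogue of the adaptive design bounds of Armstrong (2022).

**Lemma A.1.** *Let $(\phi,\eta)$ be a Neyman pair, and write $V=V(\phi;\eta)$.*

*(i) Every other design $\eta'$ with $V(\phi;\eta')\le V$ has $c(\eta')>c(\eta)$.*

*(ii) Let $\phi$ be bounded and $0<h<\sqrt n/M$. Suppose a sequential scheme has $E_\theta N\le bn$ for all $|\theta|\le h/\sqrt n$. Then every estimator $T$ based on it satisfies*
$$\sup_{|\theta|\le h/\sqrt n}nE_\theta\{T-\chi(\theta)\}^2\ge\frac{V^2}{(E\nu^2+t^2b)/(1-Mh/\sqrt n)+\pi^2/h^2}.$$
*If $b<c(\eta)$, the limit of the right side, as $n\to\infty$ and then $h\to\infty$, is strictly greater than $V$.*

*Proof.* Part (i) follows from the identity
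$$V(\phi;\eta')-V(\phi;\eta)=t^2E\left\{(1-R)\frac{(\eta-\eta')^2}{\eta'}\right\}+t^2\{c(\eta)-c(\eta')\}.$$

For (ii), note that $E(r\mid W)=0$. So under $P_\theta$, the law of $W$ has density $1+\theta\nu$, and the law of $X$ given $W$ has density $1+\theta r$, both relative to $P$. Also
$$\chi(\theta)=\theta V+\theta^2E(\nu r\phi).$$
If the scheme follows up records $i_1,\dots,i_N$, the likelihood ratio of everything observed is
$$\prod_{i=1}^n(1+\theta\nu_i)\prod_{j=1}^N(1+\theta r_{i_j}).$$
This is a polynomial in $\theta$, and it is bounded away from zero on the interval considered.

Given the past, a record not yet followed up still has conditional law $P_\theta(\cdot\mid W_i)$. The terms of the score are therefore martingale differences. Each initial record contributes variance at most $E\nu^2/(1-M|\theta|)$. Each follow-up contributes conditional variance
$$E\{r^2/(1+\theta r)\mid W\}\le t^2/(1-M|\theta|).$$
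Hence the Fisher information satisfies
$$I_n(\theta)\le n(E\nu^2+t^2b)/(1-Mh/\sqrt n).$$

The van Trees inequality (Gill and Levit, 1995) states that, for a smooth prior density $\rho$ vanishing at the endpoints and with Fisher information $I_\rho$,
$$\int E_\theta\{T-\chi(\theta)\}^2\rho\,d\theta\ \ge\ \frac{(\int\chi'\rho\,d\theta)^2}{\int I_n\rho\,d\theta+I_\rho}.$$
Take $\rho(\theta)=a^{-1}\cos^2\{\pi\theta/(2a)\}$ on $[-a,a]$, with $a=h/\sqrt n$. Then $I_\rho=n\pi^2/h^2$, and $\int\chi'\rho\,d\theta=V$ by symmetry. This proves the bound. Its limit is $V^2/(E\nu^2+t^2b)$, which exceeds $V$ when $b<c(\eta)$. ∎

## Appendix B. Remaining proofs

### B.1 Formula (3) and a least favorable estimand

Under Assumption 1, the law of $X$ given $W$ on $\{C=j\}$ is its law given $\bar X_{j-1}$. Define
$$h=\sum_{k=0}^K\frac{D_k}{G_k},\qquad\psi^*=\sum_{k=0}^K\mathbb 1(C>k)\frac{D_k}{G_k}.$$
For $k\ge1$, $G_k$ is a function of $\bar X_{k-1}$, so the $D_k/G_k$ are martingale differences. Hence $E(h\mid W)=\psi^*$. Also $E(\psi^*\mid X)=\sum_kD_k=\phi$.

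For every $\psi$ in (2), including $\psi^*$ itself,
$$E(\psi\psi^*)=E(\psi h)=E(\phi h)=\sum_kE(D_k^2/G_k).$$
Thus $E\psi^2=E(\psi^*)^2+E(\psi-\psi^*)^2$, which gives the first formula in (3).

On $\{C=j\}$ we have $v=\sum_{k\ge j}E(D_k^2\mid\bar X_{j-1})$. Substitute this in (1), and note that $p_j(1/\eta_j-1)$ is a function of $\bar X_{j-1}$. Exchanging the two sums gives the second formula. ∎

**Lemma B.1.** *Under Assumptions 1 and 2, let $\eta$ be a design with $\eta_1\ge\dots\ge\eta_K$. Then there is a bounded $\phi$ with $D_0=0$ and $v=\eta^2$ on incomplete records.*

*Proof.* Put $\eta_{K+1}=0$, and define
$$a_k=\{\eta_k^2-E(\eta_{k+1}^2\mid\bar X_{k-1})\}^{1/2},\qquad\phi=\sum_{k=1}^Ka_k\xi_k.$$
The square root exists because $\eta_{k+1}\le\eta_k$ and $\eta_k$ is a function of $\bar X_{k-1}$. Then $D_0=0$ and $D_k=a_k\xi_k$. On $\{C=j\}$,
$$v=\sum_{k\ge j}E(a_k^2\mid\bar X_{j-1}),$$
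and this sum telescopes to $\eta_j^2$. ∎

### B.2 Proof of Theorem 3

Let $H(x)=1+\int_x^1w(u)\,du$. From $eg^2=2g-1$ we obtain
$$H(g)=1+\frac{1-g}{2g-1}=\frac1{eg}.$$
Hence $H(x)=1/(ex)$ on $(0,g]$. On $[g,1]$, $H$ is the tangent line at $g$ to the convex function $1/(ex)$. So $H(x)\le1/(ex)$ throughout $(0,1]$.

For the design $\eta^{(e)}$, the expression in braces in (3) equals $H(G_k)$. This proves the variance bound.

Jensen's inequality for $x\mapsto1/(1+x)$ gives
$$p_k\eta_k^{(e)}\le\int_{G_k}^{G_{k-1}}\frac{du}{1+w(u)}.$$
Summing over $k$,
$$c(\eta^{(e)})\le\int_0^1\frac{du}{1+w(u)}=g-\frac{\arctan(g\sqrt e)}{\sqrt e}+\frac{(1-g)(2g-1)}{2g}.$$
Now $(1-g)/g=s$ and $g(1+s)=1$, and the half-angle formula gives $\arctan(g\sqrt e)=\tfrac12\arcsin\sqrt e$. The right side is therefore $\beta(e)$.

Sharpness for $e=1$ is part of Theorem 2. For $e<1$, let the $X_k$ be independent random signs, and take the constants
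$$G_k=g(K+1-k)/K,\qquad k=1,\dots,K.$$
Since $w$ is nonincreasing, the $\eta_k^{(e)}$ are nonincreasing in $k$. Let $\phi$ be given by Lemma B.1. We have $D_0=0$ and $H(G_k)=1/(eG_k)$ for all $k\ge1$, so $V(\phi;\eta^{(e)})=V^*(\phi)/e$. Lemma A.1(i) then gives $\mathcal B_e(P,\phi)=c(\eta^{(e)})$.

The term $k=1$ of this cost is exactly $\int_g^1du/(1+w)$. The remaining terms form a Riemann sum for the same integrand over $[g/K,g]$. Hence the cost tends to $\beta(e)$ as $K\to\infty$. ∎

### B.3 Proof of Proposition 1

Write $S=(1-R)\mathbb 1(U\le\hat\eta)$, with independent uniform variables $U$. Put
$$\hat J=R+S/\hat\eta,\qquad J=R+(1-R)\mathbb 1(U\le\eta)/\eta.$$
Let $\hat\Psi=\hat m+\hat J(\hat f-\hat m)$ and $\Psi=m+J(f-m)$. Then $\Psi$ has mean $\chi$ and variance $V(\phi;\eta)$.

Condition on the pilot and on the other folds. The triples $(X,C,U)$ in the current fold are then independent and identically distributed. Since $E(\hat J\mid X,C)=1$, the conditional mean of $\hat\Psi-\Psi$ is $\int\hat f\,dP-\chi=o_P(n^{-1/2})$. Moreover,
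$$\hat\Psi-\Psi=(1-\hat J)(\hat m-m)+\hat J(\hat f-f)+(\hat J-J)(f-m).$$
The first two terms tend to zero in $L_2$, in probability, because $\hat J$ is bounded. For the third,
$$E\{(\hat J-J)^2\mid X,C\}=(1-R)\,|1/\hat\eta-1/\eta|.$$
This is bounded and tends to zero in probability, so dominated convergence applies.

By Chebyshev's inequality, each fold average of $\hat\Psi-\Psi$ is $o_P(n^{-1/2})$. The central limit theorem for $\Psi$ gives the limit law. Finally, the fraction followed up is $c(\hat\eta)+o_P(1)$, and $c(\hat\eta)\to c(\eta)$ in probability. ∎

### B.4 Proof of Theorem 5

If $\mathcal P$ is totally ordered, group the coordinates by the first pattern that contains them, counting the complete pattern as the last. Membership of $\mathcal M(\mathcal P,q)$ is then Assumption 1 with $P(R=0)=q$, and Theorems 1 and 2 apply.

Otherwise, Theorem 4 gives the upper bounds. For the lower bounds, choose non-nested $A,B\in\mathcal P$, with $i\in A\setminus B$ and $j\in B\setminus A$. Let $X_i$ and $X_j$ be symmetric random signs with correlation $\rho\in(0,1)$, independent of the other coordinates. Independently of $X$, assign the patterns $A$ and $B$ probability $q/2$ each, and the complete pattern probability $1-q$.

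Consider $\phi_\pm=X_i\pm X_j$. We have $E(X_j\mid X_i)=\rho X_i$ and $E(X_i\mid X_j)=\rho X_j$. It follows that $v=1-\rho^2$ on incomplete records, for both estimands, and that
$$E(\nu\mid X)=\lambda_\pm\phi_\pm,\qquad\lambda_\pm=1-q(1\mp\rho)/2.$$
In particular, $E\nu^2=\lambda_\pm E\phi_\pm^2$. The function $\psi=\nu/\lambda_\pm$ is admissible in (2) and attains (5). Using $E\phi_\pm^2=2(1\pm\rho)$, we obtain
$$V^*(\phi_\pm)-E\phi_\pm^2=\frac{q(1-\rho^2)}{\lambda_\pm},\qquad V(\phi_\pm;\eta)-E\phi_\pm^2=(1-\rho^2)E\Big\{(1-R)\Big(\frac1\eta-1\Big)\Big\}.$$
Since $\lambda_+\neq\lambda_-$, no design gives $V=V^*$ for both estimands.

Every constant design forms a Neyman pair with $\phi_+$, and the constant $\lambda_+/(1+\lambda_+)$ gives $V=V^*$. By Lemma A.1(i),
$$\mathcal B(P,\phi_+)=\frac{q\lambda_+}{1+\lambda_+},$$
which tends to $q/2$ as $\rho\to1$.

For $e<1$, let $s=\sqrt{1-e}$ and $b=(1-s)/2$. When $q>2s/(1+s)$, we can choose $\rho\in(0,1)$ so that $\lambda_+=1/(1+s)$. Then $\lambda_+(1-b)=1/2$, and both inequalities in (6) are equalities. Lemma A.1(i) gives $\mathcal B_e(P,\phi_+)=qb$. Letting $q\to1$ completes the proof. ∎

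### B.5 Proof of Corollary 1

Let $C'$ be the coarsening variable of $W'$, and use primes for quantities computed from $W'$. Under dropout, $p_k'=p_k(1-\eta_{0,k})$, so Assumption 1 is inherited from $W$.

Suppose that $\psi$ is a function of the final data under $\eta_0$, with $E(\psi\mid X)=\phi$. Then $E(\psi\mid X,C')$ is a function of $W'$ with the same conditional mean given $X$ and no larger second moment. Hence $V^{*\prime}(\phi)\le V^*(\phi;\eta_0)$. Since selection depends only on $W$, we also have $v'=v$ on $\{C'\ne\infty\}$.

Let $\eta'$ be the design for $W'$ given by Theorem 4 with $b=1/2$, or by Theorem 1 when it applies. Put $\eta=\eta_0+(1-\eta_0)\eta'$. Then $\eta\ge\eta'$, so
$$\frac1\eta-1=\frac{(1-\eta_0)(1-\eta')}{\eta}\le(1-\eta_0)\Big(\frac1{\eta'}-1\Big).$$
By (1), $V(\phi;\eta)\le V'(\phi;\eta')\le V^{*\prime}(\phi)$. Finally, $c(\eta)-c(\eta_0)=c'(\eta')$. This equals $q'/2$ in the first case, and it is at most $b_K(q')$ in the second by Theorem 2. ∎

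### B.6 Proof of Proposition 2

Any $\psi$ in (2) has the form $a(Z)+R(\phi-a)/\gamma$. Therefore
$$E\psi^2=E\phi^2+E\left\{\frac{(1-R)(\phi-a)^2}{\gamma}\right\}\ge E\phi^2+E\left(\frac v{\gamma_+}\right)=V(\phi;\eta).\tag{8}$$
Write $x=\bar\gamma/(1-\bar\gamma)$. The cost conditional on $Z$ is
$$\frac1{1+x}\cdot\frac{\Gamma x}{1+2\Gamma x}=\frac{\Gamma}{1+2\Gamma+x^{-1}+2\Gamma x}\le\frac\Gamma{(1+\sqrt{2\Gamma})^2},$$
with equality at $x_0=(2\Gamma)^{-1/2}$.

For sharpness, let $Z$ be constant, and let $\phi=Y$ take the values $-1,0,1$ with probabilities $\delta/2,\,1-\delta,\,\delta/2$. Let the odds of response be $x_0$ at $Y=0$ and $\Gamma x_0$ at $Y=\pm1$. Condition (7) holds because $\bar\gamma\ge\gamma(0)$.

By symmetry, the second moment in (8) is minimized at $a=0$, and $\nu=0$ on incomplete records. Hence $V^*(\phi)=E\phi^2+Ev/\gamma(1)$. The constant design
$$\frac{\gamma(1)}{1+\gamma(1)}=\frac{\Gamma x_0}{1+2\Gamma x_0}$$
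attains this value and forms a Neyman pair with $\phi$. By Lemma A.1(i),
$$\mathcal B(P,\phi)=(1-\bar\gamma)\frac{\Gamma x_0}{1+2\Gamma x_0}.$$
As $\delta\to0$, we have $1-\bar\gamma\to1/(1+x_0)$, so the price tends to $\Gamma/(1+\sqrt{2\Gamma})^2$. ∎
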